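# A Short Proof of Prescribed Mean-Error Convergence for Distributed State Estimation over Wireless MIMO Fading Channels

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the distributed estimator of Yu, Wang, Zhao, Liu and Cai for a stable linear plant observed by a connected undirected sensor network. The sensors communicate over independent Gaussian multiple-input multiple-output (MIMO) fading channels with imperfect channel state information (CSI). The main theorem for this estimator assumes global observability and local distinguishability of Jordan chains. It states that an explicit number of Chebyshev-weighted communication cycles makes the mean error decay faster than a prescribed rate $d^k$. We give a short proof with the same hypotheses and the same cycle count. The last nonzero Jordan coordinate of a slowly decaying eigenvector would satisfy one scalar equation, and an elementary inequality shows that this equation has no solution. Under the original high-SNR mean-square stability condition, we also show that the steady-state mean-square error (MSE) at high signal-to-noise ratio (SNR) is a power series in the inverse SNR with nonnegative coefficients. This contains the original steady-state theorem.

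## 1. Introduction

A sensor that sees only part of a dynamical system must learn the rest of the state from its neighbors. When the exchange is wireless, each message is distorted by fading and noise, and the receiver knows the channel only approximately. A basic design question is how many exchanges per plant sample suffice for a given convergence rate.

For reliable links, Park and Martins (2017) and Mitra and Sundaram (2018) gave conditions under which every sensor can reconstruct the state. Wang et al. (2019) reached an arbitrary rate by averaging the locally unobservable components several times per sample. Their analysis uses a block-triangular error model and matrix-norm bounds. Fattore et al. (2026) split each Jordan chain at the first coordinate visible to a sensor and obtained stability conditions in terms of Laplacian submatrices. Their sensing assumption corresponds to the case $d=1$ of Assumption 3 below. These works do not treat fading channels.

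For wireless links, Yu et al. (2026) combined bias-corrected over-the-air fusion, Chebyshev weights, and a posterior update with memory. Their main result, Theorem 1 of that paper, gives a cycle count under which the mean error is $o(d^k)$. Its proof occupies their Section 4 and Appendices A–C. It first computes the response of each chain segment to the errors of source nodes and of later segments. It then evaluates block companion determinants by Schur complements, applies the Schur–Cohn criterion, and factors the global characteristic polynomial. We know of no other proof. The later work of Li et al. (2026) concerns coded schemes over fixed Gaussian channels.

Our tools are classical. The weight recursion is the Chebyshev semi-iteration of Golub and Varga (1961). The Joukowski map, which sends circles to ellipses, is standard in the analysis of two-step iterations (Manteuffel, 1977; Niethammer and Varga, 1983). Testing a single eigenvector follows the pattern of the Popov–Belevitch–Hautus (PBH) criterion (Hautus, 1970; Kailath, 1980).

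The model, the estimator, and the statements of Theorem 1 and Corollary 1 below are due to Yu et al. (2026). No result of that paper is assumed here. We contribute the following.

- **A short proof of the mean-error theorem.** We apply one linear functional to an eigenvector whose eigenvalue has modulus at least $d$. Source errors and later Jordan coordinates vanish in this calculation, so their effect never has to be computed. The inequality that makes the cycle count well defined also excludes the eigenvalue. The proof needs no forced response, determinant, or root-location criterion.

- **A power series for the steady-state MSE.** Under the high-SNR stability condition of Yu et al. (2026), one expansion with nonnegative coefficients gives every assertion of their Theorem 4. The same moment recursion gives their convergence rate in the ideal-communication limit. The proof of Theorem 1 does not depend on this part.

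### 1.1. Notation

We write $r(\cdot)$ for the spectral radius, $w^*$ for the complex conjugate of $w$, and $\operatorname{col}(\cdot)$ for vertical stacking. A network vector without a node index is the stack of the corresponding node vectors.

## 2. System Model

This section and the next recall the setting of Yu et al. (2026).

### 2.1. Dynamic Plant Model

The closed-loop plant and the measurements are
$$
\mathbf x(k+1)=\mathbf A\mathbf x(k)+\mathbf w(k),\qquad \mathbf y_i(k)=\mathbf C_i\mathbf x(k),\quad i=1,\dots,M. \tag{1}
$$
Here $\mathbf A\in\mathbb R^{N\times N}$ satisfies $r(\mathbf A)<1$, and the $\mathbf w(k)$ are i.i.d. $\mathcal N(\mathbf 0,\mathbf W_w)$. Node $i$ holds an estimate $\hat{\mathbf x}_i(k)$ with error $\mathbf e_i(k)=\hat{\mathbf x}_i(k)-\mathbf x(k)$. Put $\bar{\mathbf e}(k)=\mathbb E[\mathbf e(k)]$ and $\mathcal M(k)=\mathbb E\|\mathbf e(k)\|^2$.

### 2.2. Wireless Communication Model

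The nodes form a connected undirected graph with neighbor sets $\mathcal N_i$ and Laplacian $\mathbf L=(L_{ij})$. Control cycle $k$ contains $T\ge1$ communication cycles $\tau=0,\dots,T-1$. In each of them, every node $j$ sends a vector $\mathbf z_j\in\mathbb R^N$ and a common nonsingular pilot matrix $\mathbf X_p$. With the indices $\tau,k$ suppressed, node $i$ obtains the data and channel estimate
$$
\mathbf r_i=\sqrt\rho\sum_{j\in\mathcal N_i}\mathbf H_{ij}\mathbf z_j+\boldsymbol\eta_i,\qquad
\hat{\mathbf H}_i=\mathbf H_i+\rho^{-1/2}\mathbf N_i. \tag{2}
$$
Here $\rho>0$ is the SNR gain, $\mathbf H_{ij}\in\mathbb R^{N_r\times N}$ is the channel to the $N_r$ receive antennas, and $\mathbf H_i=\sum_{j\in\mathcal N_i}\mathbf H_{ij}$. The pilot noise $\mathbf N_{p,i}$ enters through $\mathbf N_i=\mathbf N_{p,i}\mathbf X_p^{-1}$.

**Assumption 1 (Channels and Noises).** Over all nodes, directed links, and cycles, the entries of $\mathbf H_{ij}$, $\mathbf N_{p,i}$, and $\boldsymbol\eta_i$ are independent $\mathcal N(0,1)$ variables. This family, the sequence $\{\mathbf w(k)\}$, and the initial data $(\mathbf x(0),\hat{\mathbf x}(0),\hat{\mathbf x}(-1))$ are mutually independent. The initial data have finite second moments.

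### 2.3. Distributed Sensing Model

Fix $d\in(0,1)$ and a Jordan basis $\{\mathbf v_{l,n}:1\le n\le m_l\}$, with $\mathbf A\mathbf v_{l,n}=\lambda_l\mathbf v_{l,n}+\mathbf v_{l,n-1}$ and $\mathbf v_{l,0}=\mathbf 0$. Each chain is real or belongs to a conjugate pair. The coordinates of a vector $\mathbf v$ in this basis are written $[\mathbf v]_{l,n}$.

For a chain with $|\lambda_l|\ge d$, let $r_{i,l}$ be the least $n$ with $\mathbf C_i\mathbf v_{l,n}\ne\mathbf 0$, or $m_l+1$ if there is none.

**Assumption 2 (Global Observability).** The pair $(\mathbf A,\operatorname{col}_i\mathbf C_i)$ is observable.

**Assumption 3 (Local Distinguishability).** For each node $i$ and each $\lambda$ with $|\lambda|\ge d$, the vectors $\mathbf C_i\mathbf v_{l,r_{i,l}}$ with $\lambda_l=\lambda$ and $r_{i,l}\le m_l$ are linearly independent.

Cut each chain with $|\lambda_l|\ge d$ just before each of the positions $r_{1,l},\dots,r_{M,l}$. This gives segments $(l,s)$. Let $\mathbf V_{l,s}$ hold the basis vectors of a segment and $\mathbf W_{l,s}^\top$ the matching rows of the dual basis. Set
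$$
\mathbf P_{l,s}=\mathbf V_{l,s}\mathbf W_{l,s}^\top,\qquad \mathbf J_{l,s}=\mathbf W_{l,s}^\top\mathbf A\mathbf V_{l,s}.
$$

Let $\mathcal U_i$ be the set of segments $(l,s)$ that lie before position $r_{i,l}$, and let $\mathcal X_i\subseteq\mathbb C^N$ be the span of their basis vectors. These vectors form initial parts of chains and are invisible to node $i$. Hence
$$
\mathbf A\mathcal X_i\subseteq\mathcal X_i\subseteq\ker\mathbf C_i. \tag{3}
$$
All other basis vectors are *retained* at node $i$. Collect them in $\mathbf V_i$, with dual rows $\mathbf W_i^\top$, so that $\ker\mathbf W_i^\top=\mathcal X_i$. Set $\mathbf P_i=\mathbf V_i\mathbf W_i^\top$ and $\mathbf J_i=\mathbf W_i^\top\mathbf A\mathbf V_i$.

The *non-source nodes* of segment $(l,s)$ form the set $\mathcal V_{l,s}=\{i:(l,s)\in\mathcal U_i\}$. We call the segment *communicated* if this set is nonempty.

## 3. Distributed State Estimation with Imperfect CSI

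### 3.1. Local Prediction

Node $i$ begins control cycle $k$ by computing
$$
\mathbf z_i^{-1}=\mathbf z_i^0=\mathbf A\hat{\mathbf x}_i(k)+\mathbf K_i\big(\mathbf y_i(k)-\mathbf C_i\hat{\mathbf x}_i(k)\big). \tag{4}
$$
The gain is any real matrix $\mathbf K_i=\mathbf V_i\mathbf G_i$ with
$$
r(\mathbf J_i-\mathbf G_i\mathbf C_i\mathbf V_i)<d, \tag{5}
$$
and $\mathbf K_i=\mathbf 0$ if nothing is retained.

Such a gain exists by the PBH criterion (Hautus, 1970), rescaled by $d$. It states that a real pair $(\mathbf J,\mathbf C)$ admits a real $\mathbf G$ with $r(\mathbf J-\mathbf G\mathbf C)<d$ if $\mathbf C$ is injective on every eigenspace of $\mathbf J$ with $|\lambda|\ge d$. For $\mathbf J_i$, such an eigenspace is spanned by the coordinate vectors $(l,r_{i,l})$ with $\lambda_l=\lambda$ and $r_{i,l}\le m_l$. The required injectivity is therefore Assumption 3. Replacing conjugate columns of $\mathbf V_i$ by their real and imaginary parts makes the pair, and hence $\mathbf K_i$, real.

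### 3.2. Information Fusion and Communication

In communication cycle $\tau$, the nodes send $\mathbf z_j^\tau$, and node $i$ forms
$$
\mathbf s_i^\tau=\frac1{N_r}\Big\{\rho^{-1/2}\hat{\mathbf H}_i^\top\mathbf r_i-\Big[\hat{\mathbf H}_i^\top\hat{\mathbf H}_i-\frac{N_r}{\rho}\mathbf X_p^{-\top}\mathbf X_p^{-1}\Big]\mathbf z_i^\tau\Big\}, \tag{6}
$$
$$
\mathbf z_i^{\tau+1}=\mathbf P_i\mathbf z_i^0+\sum_{(l,s)\in\mathcal U_i}\mathbf P_{l,s}\Big[\omega_{l,s}^\tau\big(\mathbf z_i^\tau+\gamma_{l,s}\mathbf s_i^\tau\big)+(1-\omega_{l,s}^\tau)\mathbf z_i^{\tau-1}\Big]. \tag{7}
$$
The real weights $\gamma_{l,s}$ and $\omega_{l,s}^\tau$ are given in Section 4.2.

### 3.3. Posterior Estimation

Fix $d_-\in(0,d)$, put $\beta_l=d_-^2/\lambda_l$ for $|\lambda_l|\ge d$, and define
$$
\mathbf M_{0,i}=-\sum_{(l,s)\in\mathcal U_i}\beta_l\mathbf V_{l,s}\mathbf J_{l,s}^{-1}\mathbf W_{l,s}^\top,\qquad
\mathbf M_{\beta,i}=\sum_{(l,s)\in\mathcal U_i}\beta_l\mathbf P_{l,s}. \tag{8}
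$$
The control cycle ends with
$$
\hat{\mathbf x}_i(k+1)=\mathbf z_i^0+(\mathbf I-\mathbf M_{0,i})(\mathbf z_i^T-\mathbf z_i^0)+\mathbf M_{\beta,i}\big[\hat{\mathbf x}_i(k)-\mathbf A\hat{\mathbf x}_i(k-1)\big]. \tag{9}
$$
Conjugate segments contribute conjugate terms, so all updates are real. With zero initial estimates, (4)–(9) is Algorithm 1 of Yu et al. (2026).

## 4. Mean-Error Convergence Analysis

### 4.1. Global Mean-Error Dynamics

Assumption 1 gives $\mathbb E[\hat{\mathbf H}_i^\top\boldsymbol\eta_i]=\mathbf 0$ and, for $j\in\mathcal N_i$,
$$
\mathbb E[\hat{\mathbf H}_i^\top\mathbf H_{ij}]=N_r\mathbf I,\qquad
\mathbb E[\hat{\mathbf H}_i^\top\hat{\mathbf H}_i]=N_r\big(|\mathcal N_i|\mathbf I+\rho^{-1}\mathbf X_p^{-\top}\mathbf X_p^{-1}\big).
$$
The channels and noises of a communication cycle are independent of the data sent in it. Thus all iterates have finite second moments, and
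$$
\mathbb E[\mathbf s_i^\tau]=-\sum_jL_{ij}\,\mathbb E[\mathbf z_j^\tau]. \tag{10}
$$
Put $\boldsymbol\epsilon_i^\tau=\mathbb E[\mathbf z_i^\tau-\mathbf x(k+1)]$. Subtract $\mathbf x(k+1)$ from (4), (7), and (9), and take expectations. Since the rows of $\mathbf L$ sum to zero, we obtain, for $k\ge1$,
$$
\boldsymbol\epsilon_i^{-1}=\boldsymbol\epsilon_i^0=(\mathbf A-\mathbf K_i\mathbf C_i)\bar{\mathbf e}_i(k), \tag{11a}
$$
$$
\boldsymbol\epsilon_i^{\tau+1}=\mathbf P_i\boldsymbol\epsilon_i^0+\sum_{(l,s)\in\mathcal U_i}\mathbf P_{l,s}\Big[\omega_{l,s}^\tau\Big(\boldsymbol\epsilon_i^\tau-\gamma_{l,s}\sum_jL_{ij}\boldsymbol\epsilon_j^\tau\Big)+(1-\omega_{l,s}^\tau)\boldsymbol\epsilon_i^{\tau-1}\Big], \tag{11b}
$$
$$
\bar{\mathbf e}_i(k+1)=\boldsymbol\epsilon_i^0+(\mathbf I-\mathbf M_{0,i})(\boldsymbol\epsilon_i^T-\boldsymbol\epsilon_i^0)+\mathbf M_{\beta,i}\big[\bar{\mathbf e}_i(k)-\mathbf A\bar{\mathbf e}_i(k-1)\big]. \tag{11c}
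$$
These equations define a linear map
$$
\mathbf F:\big(\bar{\mathbf e}(k),\bar{\mathbf e}(k-1)\big)\mapsto\big(\bar{\mathbf e}(k+1),\bar{\mathbf e}(k)\big)
$$
that does not depend on $k$, $\rho$, or $N_r$.

### 4.2. Weight Design and Prescribed Mean-Error Rate

For a communicated segment, let $\mathbf L_{l,s}$ be the principal submatrix of $\mathbf L$ indexed by $\mathcal V_{l,s}$. By Assumption 2, some node sees the eigenvector $\mathbf v_{l,1}$, and that node lies outside $\mathcal V_{l,s}$. The quadratic form of $\mathbf L$ is nonnegative and vanishes only on constant vectors, so $\mathbf L_{l,s}$ is positive definite. In terms of its extreme eigenvalues $\mu_{\min}$ and $\mu_{\max}$, the weights are
$$
\gamma_{l,s}=\frac2{\mu_{\max}+\mu_{\min}},\qquad \theta_{l,s}=\frac{\mu_{\max}-\mu_{\min}}{\mu_{\max}+\mu_{\min}}\in[0,1), \tag{12}
$$
$$
\omega_{l,s}^0=1,\qquad \omega_{l,s}^1=\frac2{2-\theta_{l,s}^2},\qquad \omega_{l,s}^\tau=\Big(1-\tfrac14\theta_{l,s}^2\,\omega_{l,s}^{\tau-1}\Big)^{-1}\quad(\tau\ge2). \tag{13}
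$$

To state the cycle count, put $\delta=d_-/d$ and
$$
\nu(w)=\frac{|w-\delta^2w^*|}{d(1-\delta^4)},\qquad \alpha_l=\frac1{\nu(\lambda_l+\beta_l)}. \tag{14}
$$
Note that $\nu(gw)=|g|\,\nu(w)$ for real $g$, and that $w-\delta^2w^*=(1-\delta^2)\operatorname{Re}w+\mathrm i(1+\delta^2)\operatorname{Im}w$. For $\zeta=Re^{\mathrm i\varphi}$ with $R\ge d$, it follows that
$$
\nu\Big(\zeta+\frac{d_-^2}{\zeta}\Big)^2
=\Big(\frac{R+d_-^2/R}{d+d_-^2/d}\Big)^2\cos^2\varphi+\Big(\frac{R-d_-^2/R}{d-d_-^2/d}\Big)^2\sin^2\varphi\ \ge\ 1, \tag{15}
$$
because both $R\pm d_-^2/R$ are positive and increasing for $R>d_-$. Taking $\zeta=\lambda_l$ gives $0<\alpha_l\le1$. The cycle-count condition is
$$
T>\frac{\operatorname{arccosh}(1/\alpha_l)}{\operatorname{arccosh}(1/\theta_{l,s})}\quad\text{for every communicated segment with }\theta_{l,s}>0. \tag{16}
$$
It enters only through the classical Chebyshev bound.

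**Proposition 1 (Chebyshev Attenuation).** *Let $T\ge1$ satisfy (16). For a communicated segment $(l,s)$ and an eigenvalue $\mu$ of $\mathbf L_{l,s}$, define real numbers by*
$$
g_{-1}=g_0=1,\qquad g_{\tau+1}=\omega_{l,s}^\tau(1-\gamma_{l,s}\mu)g_\tau+(1-\omega_{l,s}^\tau)g_{\tau-1}. \tag{17}
$$
*Then $|g_T|<\alpha_l$.*

*Proof.* See Appendix A.

**Theorem 1 (Prescribed Mean-Error Convergence; Yu et al., 2026, Theorem 1).** *Let $0<d_-<d<1$, and let Assumptions 1–3 hold. Run the estimator (4)–(9) with the weights (12)–(13) and a positive integer $T$ satisfying (16). Then $r(\mathbf F)<d$. Consequently, for every $\rho>0$ and $N_r\ge1$, the estimator is asymptotically unbiased and*
$$
\limsup_{k\to\infty}\|\bar{\mathbf e}(k)\|^{1/k}<d,\qquad \|\bar{\mathbf e}(k)\|=o(d^k). \tag{18}
$$

*Proof.* See Appendix B.

**Remark 1 (Relation to the Original Proof).** Both proofs use (10), the positivity of $\mathbf L_{l,s}$, the Chebyshev bound, and the triangular form of Jordan blocks. Yu et al. (2026, Appendix C) also prove the inequality in (15) at $\zeta=\lambda_l$, in order to check that $\alpha_l\le1$. We apply it a second time, at an eigenvalue of $\mathbf F$, where it replaces the Schur–Cohn test. Working with an eigenvector removes the source equilibria, the chain inputs, and the determinant factorizations.

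## 5. MSE Performance Analysis

### 5.1. Augmented Stochastic Error System

For $k\ge1$, the last bracket in (9) equals $\mathbf e_i(k)-\mathbf A\mathbf e_i(k-1)+\mathbf w(k-1)$. Following Yu et al. (2026), we therefore use the augmented error
$$
\mathbf e^{\mathrm a}(k)=\operatorname{col}\big(\mathbf e(k),\mathbf e(k-1),\mathbf 1_M\otimes\mathbf w(k-1)\big).
$$
At $\rho=\infty$, the fusion signal (6) becomes $N_r^{-1}\mathbf H_i^\top\sum_{j\in\mathcal N_i}\mathbf H_{ij}(\mathbf z_j-\mathbf z_i)$, in which the plant state cancels. If also $\mathbf w(k)=\mathbf 0$, then $\mathbf e^{\mathrm a}(k+1)=\boldsymbol\Phi(k)\mathbf e^{\mathrm a}(k)$, where $\boldsymbol\Phi(k)$ depends only on the channels of control cycle $k$. Define
$$
\bar{\boldsymbol\Phi}=\mathbb E[\boldsymbol\Phi(k)]=\begin{bmatrix}\mathbf F&*\\ \mathbf 0&\mathbf 0\end{bmatrix},\qquad
\boldsymbol\Xi_\infty(N_r)=\mathbb E[\boldsymbol\Phi(k)\otimes\boldsymbol\Phi(k)]. \tag{19}
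$$
Theorem 1 gives $r(\bar{\boldsymbol\Phi})=r(\mathbf F)<d$.

### 5.2. SNR-Dependent Steady-State Performance

Write $\mathbf W_w=\kappa\mathbf W_0$, with $\mathbf W_0\succeq\mathbf 0$ fixed and $\kappa\ge0$.

**Theorem 2 (Power Series for the Steady-State MSE).** *Under the conditions of Theorem 1, fix the estimator design and $N_r$, and suppose that $r(\boldsymbol\Xi_\infty(N_r))<1$. There exist $\rho_0\ge1$ and numbers $a_j,b_j\ge0$, independent of $\kappa$, $\rho$, and the initial data, such that for all $\kappa\ge0$ and $\rho\ge\rho_0$,*
$$
\mathcal M_\star:=\lim_{k\to\infty}\mathcal M(k)=\kappa\sum_{j\ge0}a_j\rho^{-j}+\frac1\rho\sum_{j\ge0}b_j\rho^{-j}, \tag{20}
$$
*and both series converge.*

*Proof.* See Appendix C.

All parts of Theorem 4 of Yu et al. (2026) can be read from (20):

1. The limit is affine in $\kappa$ with nonnegative coefficients. It is nondecreasing in $\kappa$ and nonincreasing in $\rho$.
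2. It is at most $C_w\kappa+C_n/\rho$, where $C_w$ and $C_n$ are the values of the two series at $\rho_0$. The series tend to $a_0$ and $b_0$ as $\rho\to\infty$. For $\kappa=0$, the limit is $b_0/\rho+O(\rho^{-2})$.
3. It tends to zero as $\kappa\to0$ and $\rho\to\infty$. For fixed $\kappa$, it tends to $\kappa a_0$ as $\rho\to\infty$.

### 5.3. The Ideal Communication Limit

The *ideal system* is (4)–(9) with $\mathbf s_i^\tau$ replaced by $-\sum_jL_{ij}\mathbf z_j^\tau$. Denote its MSE by $\mathcal M^{\mathrm{id}}(k)$.

**Corollary 1 (Prescribed MSE Rate; Yu et al., 2026, Corollary 4).** *Under the conditions of Theorem 1, $\mathcal M^{\mathrm{id}}(k)$ has a finite limit $\mathcal M_\star^{\mathrm{id}}$, and*
$$
\limsup_{k\to\infty}\big|\mathcal M^{\mathrm{id}}(k)-\mathcal M_\star^{\mathrm{id}}\big|^{1/(2k)}<d. \tag{21}
$$
*As $N_r\to\infty$, with $\rho$ fixed or tending to infinity, the second-moment recursion of the estimator converges to the stable recursion of the ideal system, and $\mathcal M_\star\to\mathcal M_\star^{\mathrm{id}}$.*

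*Proof.* See Appendix D.

## 6. Conclusion

Under its original hypotheses, the mean-error theorem of Yu et al. (2026) reduces to the scalar equation $\zeta+d_-^2/\zeta=g_T(\lambda_l+d_-^2/\lambda_l)$. The Chebyshev weights place the right side strictly inside the ellipse $\nu=1$, whereas $|\zeta|\ge d$ places the left side on or outside it. Under the additional high-SNR stability condition, the steady-state theorem follows from the positivity of the coefficients in one second-moment recursion.

## Appendix A. Proof of Proposition 1

Drop the indices $l,s$. If $\theta=0$, then $1-\gamma\mu=0$ and every $\omega^\tau$ equals one, so $g_T=0$.

Otherwise, (12) allows us to write $1-\gamma\mu=\theta\cos\varphi$ with $\varphi$ real. Put $c_\tau=\cosh(\tau\operatorname{arccosh}(1/\theta))$. Then $c_0=1$, $c_1=1/\theta$, and $\theta(c_{\tau+1}+c_{\tau-1})=2c_\tau$. For $\tau\ge1$,
$$
\omega^\tau=\frac{2c_\tau}{\theta c_{\tau+1}}=1+\frac{c_{\tau-1}}{c_{\tau+1}}.
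$$
Indeed, this is (13) for $\tau=1$, and the induction step is
$$
1-\tfrac14\theta^2\omega^{\tau-1}=1-\frac{\theta c_{\tau-1}}{2c_\tau}=\frac{\theta c_{\tau+1}}{2c_\tau}.
$$
Thus (17) becomes $c_{\tau+1}g_{\tau+1}=2\cos\varphi\,c_\tau g_\tau-c_{\tau-1}g_{\tau-1}$, with $c_0g_0=1$ and $c_1g_1=\cos\varphi$. Hence $c_Tg_T=\cos T\varphi$, and (16) gives $|g_T|\le1/c_T<\alpha_l$. ∎

## Appendix B. Proof of Theorem 1

Suppose that $\mathbf F$ has an eigenvalue $\zeta$ with $|\zeta|\ge d$. An eigenvector has the form $(\mathbf u,\mathbf u/\zeta)$ with $\mathbf u\ne\mathbf 0$. Thus (11) holds over $\mathbb C$ with $\bar{\mathbf e}(k-1)$, $\bar{\mathbf e}(k)$, $\bar{\mathbf e}(k+1)$ replaced by $\mathbf u/\zeta$, $\mathbf u$, $\zeta\mathbf u$.

*Step 1: The retained coordinates vanish.* The updates (11b) and (11c) change $\boldsymbol\epsilon_i^0$ only by elements of $\mathcal X_i=\ker\mathbf W_i^\top$. By (3) and (11a),
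$$
\zeta\,\mathbf W_i^\top\mathbf u_i=\mathbf W_i^\top\boldsymbol\epsilon_i^0=(\mathbf J_i-\mathbf G_i\mathbf C_i\mathbf V_i)\,\mathbf W_i^\top\mathbf u_i .
$$
Condition (5) forces $\mathbf W_i^\top\mathbf u_i=\mathbf 0$, that is, $\mathbf u_i\in\mathcal X_i$. By (3) again, $\boldsymbol\epsilon_i^0=\mathbf A\mathbf u_i\in\mathcal X_i$, and so $\boldsymbol\epsilon_i^\tau\in\mathcal X_i$ for every $\tau$.

*Step 2: The last nonzero coordinate gives a scalar equation.* Choose $(l,n)$, with $n$ as large as possible, such that $[\mathbf u_i]_{l,n}\ne0$ for some $i$. By Step 1, this coordinate belongs to a communicated segment $(l,s)$, and
$$
[\mathbf u_j]_{l,n}=[\boldsymbol\epsilon_j^\tau]_{l,n}=0\qquad\text{for }j\notin\mathcal V_{l,s}.
$$
The eigenvectors of the symmetric matrix $\mathbf L_{l,s}$ form a basis. We can therefore choose and scale one of them, $\mathbf q$ with eigenvalue $\mu$, so that the functional
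$$
f(\mathbf v)=\sum_{i\in\mathcal V_{l,s}}q_i\,[\mathbf v_i]_{l,n}
$$
satisfies $f(\mathbf u)=1$. By the vanishing just noted, $f$ sends the Laplacian term $\operatorname{col}_i\big(\sum_jL_{ij}\boldsymbol\epsilon_j^\tau\big)$ to $\mu f(\boldsymbol\epsilon^\tau)$.

In the Jordan basis, $\mathbf A$, $\mathbf M_{0,i}$, $\mathbf M_{\beta,i}$, and the projectors preserve each chain and are upper triangular on it. The coordinates $(l,n')$ with $n'>n$ vanish in every $\mathbf u_i$, hence also in every $\boldsymbol\epsilon_i^\tau$. On coordinate $(l,n)$ of these vectors, each matrix therefore acts by its diagonal entry. For $i\in\mathcal V_{l,s}$, the diagonal entries of $\mathbf A$, $\mathbf M_{0,i}$, and $\mathbf M_{\beta,i}$ are $\lambda_l$, $-\beta_l/\lambda_l$, and $\beta_l$.

Now apply $f$ to (11). We have $f(\boldsymbol\epsilon^{-1})=f(\boldsymbol\epsilon^0)=\lambda_l$, and (11b) becomes the recursion (17). Thus $f(\boldsymbol\epsilon^T)=\lambda_lg_T$, and (11c) reads
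$$
\zeta=\lambda_l+(\lambda_l+\beta_l)(g_T-1)+\beta_l\Big(1-\frac{\lambda_l}{\zeta}\Big).
$$
Since $\beta_l\lambda_l=d_-^2$, this is
$$
\zeta+\frac{d_-^2}{\zeta}=g_T(\lambda_l+\beta_l).
$$

*Step 3: The equation is impossible.* Apply $\nu$ to both sides. Since $g_T$ is real, (15) and Proposition 1 give
$$
1\le\nu\Big(\zeta+\frac{d_-^2}{\zeta}\Big)=\frac{|g_T|}{\alpha_l}<1 .
$$
This contradiction proves $r(\mathbf F)<d$. Since $\|\mathbf F^k\|^{1/k}\to r(\mathbf F)$, (18) follows. ∎

## Appendix C. Proof of Theorem 2

Yu et al. (2026, Appendix K) use the orthogonal decomposition below to prove monotonicity in $\rho$. Here it yields the whole theorem.

Put $t=1/\rho$ and $\boldsymbol\Delta_i=\sum_{j\in\mathcal N_i}\mathbf H_{ij}(\mathbf z_j-\mathbf z_i)$. Substituting (2) into (6) gives
$$
\begin{aligned}
N_r\mathbf s_i={}&\mathbf H_i^\top\boldsymbol\Delta_i+\sqrt t\,\big(\mathbf N_i^\top\boldsymbol\Delta_i-\mathbf H_i^\top\mathbf N_i\mathbf z_i\big)-t\,\big(\mathbf N_i^\top\mathbf N_i-\mathbb E[\mathbf N_i^\top\mathbf N_i]\big)\mathbf z_i\\
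&+\sqrt t\,\mathbf H_i^\top\boldsymbol\eta_i+t\,\mathbf N_i^\top\boldsymbol\eta_i .
\end{aligned} \tag{C.1}
$$
Let $\boldsymbol\xi(k)=\operatorname{col}(\mathbf e^{\mathrm a}(k),\mathbf x(k))$ and $\mathbf p=\operatorname{col}(\boldsymbol\xi(k),\mathbf w(k),\mathbf z^0,\mathbf z^{\tau-1},\mathbf z^\tau)$. By (7) and (C.1), one communication cycle sends $\mathbf p$ to
$$
\mathbf B_0\mathbf p+\sqrt t\,\mathbf B_1\mathbf p+t\,\mathbf B_2\mathbf p+\sqrt t\,\mathbf n_1+t\,\mathbf n_2 ,
$$
where the random coefficients $\mathbf B_j,\mathbf n_j$ do not involve $t$ and are jointly independent of $\mathbf p$.

Condition on $\mathbf p$ and the channels. Reversing the sign of all pilot noises, or of all data noises, preserves the distribution. Under these two reversals, the five terms have parities $(+,+)$, $(-,+)$, $(+,+)$, $(+,-)$, and $(-,-)$. Only the first and third agree, and there the first is constant while the third has mean zero. All cross moments therefore vanish, and $\mathbf Y=\mathbb E[\mathbf p\mathbf p^\top]$ is sent to
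$$
\sum_{j=0}^2t^j\,\mathbb E[\mathbf B_j\mathbf Y\mathbf B_j^\top]+t\,\mathbb E[\mathbf n_1\mathbf n_1^\top]+t^2\,\mathbb E[\mathbf n_2\mathbf n_2^\top]. \tag{C.2}
$$

A control cycle appends the independent vector $\mathbf w(k)$ to $\boldsymbol\xi(k)$. It then applies a fixed linear map, $T$ communication cycles, and another fixed linear map. Hence $\boldsymbol\Sigma(k)=\mathbb E[\boldsymbol\xi(k)\boldsymbol\xi(k)^\top]$ satisfies
$$
\boldsymbol\Sigma(k+1)=\mathcal L_t\boldsymbol\Sigma(k)+\kappa\mathbf Q_t+t\mathbf R_t,\qquad k\ge1, \tag{C.3}
$$
where $\mathcal L_t$, $\mathbf Q_t$, and $\mathbf R_t$ are polynomials in $t$ of degree at most $2T$. By (C.2), the coefficients of $\mathbf Q_t$ and $\mathbf R_t$ are positive semidefinite, and those of $\mathcal L_t$ are linear maps that preserve positive semidefiniteness.

At $t=0$, the homogeneous transition of $\boldsymbol\xi$ is $\operatorname{blkdiag}(\boldsymbol\Phi(k),\mathbf A)$. So $\mathcal L_0$ acts separately on the four blocks of $\boldsymbol\Sigma$, through
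$$
\boldsymbol\Xi_\infty(N_r),\qquad \mathbf A\otimes\bar{\boldsymbol\Phi},\qquad \bar{\boldsymbol\Phi}\otimes\mathbf A,\qquad \mathbf A\otimes\mathbf A .
$$
Each has spectral radius below one. By continuity, $r(\mathcal L_t)<1$ on some interval $[0,1/\rho_0]$ with $\rho_0\ge1$. On this interval,
$$
\boldsymbol\Sigma(k)\longrightarrow\kappa\sum_{m\ge0}\mathcal L_t^m\mathbf Q_t+t\sum_{m\ge0}\mathcal L_t^m\mathbf R_t .
$$
Take the trace of the block belonging to $\mathbf e(k)$. Every summand becomes a polynomial in $t$ with nonnegative coefficients. Both convergent sums may therefore be regrouped by powers of $t$, which gives (20). ∎

## Appendix D. Proof of Corollary 1

The ideal system obeys $\mathbf e^{\mathrm a}(k+1)=\bar{\boldsymbol\Phi}\mathbf e^{\mathrm a}(k)+\boldsymbol\Gamma\mathbf w(k)$ for a constant matrix $\boldsymbol\Gamma$. Since $r(\bar{\boldsymbol\Phi})<d<1$, its second moment converges. The deviation from the limit satisfies $\mathbf D(k+1)=\bar{\boldsymbol\Phi}\mathbf D(k)\bar{\boldsymbol\Phi}^\top$, which gives (21).

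After division by $N_r$, each random coefficient in (C.1) is an average of $N_r$ i.i.d. terms with finite variance, one for each receive antenna. As $N_r\to\infty$, it converges in mean square to its expectation. By (C.2), the recursion (C.3) then converges to that of the ideal system, uniformly for bounded $t$. The limiting homogeneous transition $\operatorname{blkdiag}(\bar{\boldsymbol\Phi},\mathbf A)$ is deterministic and stable. Hence $r(\mathcal L_t)<1$ for large $N_r$, and the fixed points $(\mathrm{Id}-\mathcal L_t)^{-1}(\kappa\mathbf Q_t+t\mathbf R_t)$ converge to the ideal fixed point. Thus $\mathcal M_\star\to\mathcal M_\star^{\mathrm{id}}$. ∎
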